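# SHARP CONVERGENCE RATES FOR A HYBRID OF STABILIZED SQP AND THE AUGMENTED LAGRANGIAN ALGORITHM ON ANALYTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Izmailov, Solodov and Uskov globalized stabilized SQP (sSQP) by inserting a residual test into a safeguarded augmented Lagrangian method. We determine the rate that this hybrid guarantees without second-order conditions or constraint qualifications, for analytic data and for runs whose primal iterates converge to a feasible point. The best optimality residual after $k$ outer iterations is at most $\exp(-c\sqrt k)$, and this order cannot be improved. If there are no stationary points near the limit, as at a strict local minimizer without Lagrange multipliers, then every such run has residual $\exp(-\Theta(\sqrt k))$, whatever the parameter values. Under the same assumptions, the residual of the method without the test decreases R-linearly. On one convex problem in three variables, with standard Hessian modifications and from an open set of starting points, the hybrid needs $\exp(\Theta(\ln^2(1/\varepsilon)))$ subproblems to reach residual $\varepsilon$, against polynomially many without the test. No power of the residual, used as the stabilization parameter, gives both a linear rate and a superlinear sSQP phase on all problems. Remembering the smallest past parameter restores an R-linear rate for the best residual and preserves the known convergence theorems.

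**Key words:** stabilized sequential quadratic programming; augmented Lagrangian; lower bound; sublinear convergence; worst-case complexity.

**AMS subject classifications:** 65K05, 90C30, 90C55, 90C60.

# 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Write $F=(h,g)$, $y=(\lambda,\mu)$ and $L(x,y)=f(x)+\langle y,F(x)\rangle$. The violation of the Karush–Kuhn–Tucker conditions is measured by

$$\rho(x,y)=\|\nabla_xL(x,y)\|+\psi(x,\mu),\qquad \psi(x,\mu)=\|(h(x),\min\{\mu,-g(x)\})\|.$$

A point $x$ is stationary if its multiplier set $\mathcal M(x)=\{y\mid\rho(x,y)=0\}$ is nonempty. With $\pi$ denoting the projection onto $\mathbb R^l\times\mathbb R^m_+$, the augmented Lagrangian is

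$$L_\sigma(x,\bar y)=f(x)+\frac\sigma2\|\pi(\bar y+F(x)/\sigma)\|^2,\qquad\sigma>0.$$

Stabilized SQP [17, 10] is locally superlinearly convergent under the second-order sufficient condition (SOSC), provided its stabilization parameter is of the order of $\rho$ [7]. Safeguarded augmented Lagrangian (Aug-L) methods such as ALGENCAN [2] are valued for their robustness. They can drive $\rho$ to zero even at solutions without multipliers, which occur, for instance, in problems with complementarity constraints [16].

Izmailov, Solodov and Uskov [15] joined the two methods, using one number $\sigma$ as both the stabilization parameter and the inverse penalty parameter. Whenever the residual meets a geometrically decreasing target, $\sigma$ is reset to the residual. They prove that accumulation points have the usual properties of Aug-L limits [15, Theorem 2.1]. They also prove that convergence to a primal-dual solution satisfying SOSC is superlinear, if the multiplier is inside the safeguards and the steps satisfy a localization condition [15, Theorem 2.2].

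These theorems leave open what rate holds in general, and whether the hybrid is as fast as the Aug-L method on which it is built. We answer both questions for analytic data and runs with $x^k\to\bar x$, where $\bar x$ is feasible.

The best residual after $k$ outer iterations is always at most $e^{-c\sqrt k}$. It is at most $e^{-ck}$ if the dual iterates are bounded or there is a locally exact penalty at $\bar x$ (Theorem 2.1). Our main result is the matching lower bound. If there are no stationary points near $\bar x$, then *every* such run has residual $e^{-\Theta(\sqrt k)}$ (Theorem 2.2), while the underlying Aug-L method is R-linear (Theorem 2.3). For convex problems, the hybrid is therefore R-linear at a solution exactly when a multiplier exists.

Section 3 shows that this loss can make the number of subproblems superpolynomial in the inverse accuracy. Section 4 shows that changing the exponent in the reset cannot remove the loss while keeping the superlinear phase, and gives a rule that does. It also contains a counterexample to the remark in [15, Section 2] that the hybrid is no more prone to infeasible limits than the Aug-L method. None of this contradicts the theorems of [15].

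The mechanism can be seen, informally, on the problem of minimizing $x$ subject to $x^2\le0$. Reaching residual $r$ requires $\sigma\approx r^{3/2}$. The reset raises $\sigma$ to about $r$, and on the order of $\ln(1/r)$ iterations are then spent bringing it down again. This happens at every target.

The closest earlier results are of two kinds. Rate theorems for sSQP, for its globalizations and for Aug-L methods assume SOSC or noncriticality of a multiplier [7, 8, 9, 14]; so do the recent papers [12, 18]. Complexity analyses of Aug-L methods give upper bounds for monotone penalty parameters. In particular, Birgin and Martínez [4] multiply the number of penalty updates by a logarithmic bound on the number of iterations between updates. We count in the same way, but Lemma 2.3 lets us replace the second factor by a constant. A Łojasiewicz inequality for the infeasibility measure was applied to Aug-L methods in [3], and Lemma 2.2(a) is a version of that idea. We know of no earlier sublinear or superpolynomial lower bound for the algorithm of [15].

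We end this section with notation and some facts. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the run, but not on iteration indices or the target accuracy. Define

$$v(x)=\|\pi(F(x))\|,\qquad P_\sigma(x)=f(x)+\frac{v(x)^2}{2\sigma}.$$

Let $\|\bar y\|\le b$, $\bar\mu\ge0$ and $y=\pi(\bar y+F(x)/\sigma)$. Then $\nabla_xL_\sigma(x,\bar y)=\nabla_xL(x,y)$, and

$$\|y-\pi(F(x))/\sigma\|\le b,\qquad v(x)\le\psi(x,\mu)\le v(x)+b\sigma, \tag{1.2}$$

$$|L_\sigma(x,\bar y)-P_\sigma(x)|\le bv(x)+b^2\sigma/2. \tag{1.3}$$

The first inequality holds because $\pi$ is nonexpansive and positively homogeneous, and it implies (1.3). For the bounds on $\psi$, note that $\min\{\mu_i,-g_i(x)\}$ equals $-g_i(x)$ if $g_i(x)\ge0$, and lies in $[0,\sigma\bar\mu_i]$ otherwise.

By *definable* we mean globally subanalytic. This class contains semialgebraic sets and restrictions of analytic functions to closed balls in their domains, and it is closed under first-order definitions. We use two of its properties [5, 6].

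- *Curve selection.* Every point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set.
- *Puiseux expansion.* A definable function $z(t)$ is given, for small $t>0$, by a convergent Laurent series with finite principal part in a fractional power of $t$. Hence it is eventually zero or asymptotic to $at^s$ with $a\neq0$. If it is bounded, then $z'(t)=o(1/t)$.

# 2 The algorithm and its rate of convergence

Given $x$, $\bar y$, $\sigma$ and a symmetric matrix $H$, stationary points of the sSQP quadratic program correspond to solutions $(\xi,y)$ of

$$f'(x)+H\xi+F'(x)^{\rm T}y=0,\qquad y=\pi\big(\bar y+(F(x)+F'(x)\xi)/\sigma\big); \tag{2.1}$$

see [15, (2.10)–(2.12)]. In this notation, the method of [15] is as follows.

**Algorithm 2.1** The parameters are $r_0,\varepsilon_0,\sigma_0,\gamma>0$, numbers $q,\theta,\tau,\beta,\kappa,\delta\in(0,1)$, and a bounded box $B=[\bar\lambda_{\min},\bar\lambda_{\max}]\times[0,\bar\mu_{\max}]$. The starting data are $(x^0,y^0)$ and $\bar y^0\in B$. Write $\rho_k=\rho(x^k,y^k)$ and $\psi_k=\psi(x^k,\mu^k)$. Outer iteration $k$ begins with $(x,\bar y,\sigma)=(x^k,\bar y^k,\sigma_k)$.

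1. Solve (2.1) with $H=\nabla^2_{xx}L(x,\bar y)$. If there is no solution, go to Step 4.

2. If $y\in B$ and $\rho(x+\xi,y)\le r_k$, put $x^{k+1}=x+\xi$, $y^{k+1}=\bar y^{k+1}=y$, $\varepsilon_{k+1}=\varepsilon_k$, and go to Step 7 (*sSQP iteration*).

3. Go to Step 5 if
$$\langle\nabla_xL_\sigma(x,\bar y),\xi\rangle\le-\gamma\|\xi\|^2. \tag{2.2}$$

4. Select a symmetric $H$ and a solution of (2.1) for which (2.2) holds.

5. Replace $x$ by $x+\alpha\xi$, where $\alpha$ is the largest of $1,\tau,\tau^2,\dots$ with
$$L_\sigma(x+\alpha\xi,\bar y)\le L_\sigma(x,\bar y)+\beta\alpha\langle\nabla_xL_\sigma(x,\bar y),\xi\rangle.$$

6. If $\|\nabla_xL_\sigma(x,\bar y)\|>\varepsilon_k$, return to Step 1. Otherwise put $x^{k+1}=x$, $y^{k+1}=\pi(\bar y+F(x)/\sigma)$ and $\varepsilon_{k+1}=\theta\varepsilon_k$. Take $\bar y^{k+1}\in B$, equal to $y^{k+1}$ if $y^{k+1}\in B$ (*Aug-L iteration*).

7. If $\rho_{k+1}\le r_k$, call the iteration *successful* and put
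$$r_{k+1}=qr_k,\qquad\sigma_{k+1}=\rho_{k+1}. \tag{2.3}$$
Otherwise put $r_{k+1}=r_k$ and
$$\sigma_{k+1}=\begin{cases}\sigma_k&\text{if }\psi_{k+1}\le\delta\psi_k,\\ \kappa\sigma_k&\text{otherwise.}\end{cases} \tag{2.4}$$

We call the second case in (2.4) a *reduction*. The *plain method* is obtained by deleting Step 2 and treating every iteration as unsuccessful. It is the safeguarded Aug-L method underlying Algorithm 2.1, with the same inner solver.

A *run* is an infinite sequence of outer iterations with $\rho_k>0$ for all $k$. Put $v_k=v(x^k)$ and $b=\max_{y\in B}\|y\|$. Every Aug-L iteration satisfies

$$L_{\sigma_k}(x^{k+1},\bar y^k)\le L_{\sigma_k}(x^k,\bar y^k),\qquad\|\nabla_xL_{\sigma_k}(x^{k+1},\bar y^k)\|\le\varepsilon_k, \tag{2.5}$$

and hence $\psi_{k+1}\le\rho_{k+1}\le\psi_{k+1}+\varepsilon_k$. The lemmas and theorems of this section use nothing else about Steps 3–5. In particular, they hold for every choice of matrices.

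For use in Section 4, Lemmas 2.1–2.4 and estimates (2.8), (2.9) also allow the reset in (2.3) to be

$$\sigma_{k+1}=\rho_{k+1}^{\nu} \tag{2.6}$$

with a fixed $\nu>0$. In the theorems, $\nu=1$.

**Lemma 2.1** *In any run of Algorithm 2.1 or of the plain method, either $\sigma_k\to0$, or $\rho_k\to0$ and $\{y^k\}$ is bounded. If $v_k\to0$ in a run of Algorithm 2.1, then infinitely many iterations are successful, $r_k\to0$ and $\sigma_k\to0$.*

**Proof.** Infinitely many successes give $r_k\to0$. They also give $\sigma_k\to0$, because (2.4) never increases the parameter.

Suppose there are finitely many. Eventually all iterations are of Aug-L type and use (2.4), so $\varepsilon_k\to0$. If there are infinitely many reductions, then $\sigma_k\to0$. Otherwise $\sigma_k$ is eventually constant and $\psi_k\to0$. Then $\rho_k\to0$, and $\{y^k\}$ is bounded by (1.2).

If also $v_k\to0$, then (1.2) gives $\rho_k\to0$ in both of these cases. For Algorithm 2.1 this is impossible, since eventually $r_k$ is constant and $\rho_{k+1}>r_k$. ∎

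In the rest of this section we assume the following.

**(A)** *The point $\bar x$ is feasible, and $f,h,g$ are real analytic near $\bar x$.*

The next lemma describes approximate stationary points of $L_\sigma$. By part (b), when the multiplier estimate is large, the penalty function value determines the infeasibility up to a constant factor.

**Lemma 2.2** *Under (A), there are a neighborhood $U$ of $\bar x$ and constants $\bar\sigma,\Lambda,M>0$ with the following properties. Let $x\in U$, $\bar y\in B$, $\sigma\in(0,\bar\sigma]$ and $e=\|\nabla_xL_\sigma(x,\bar y)\|$.*

*(a) If $e\le\varepsilon_0$, then $v(x)\le\sqrt\sigma$.*

*(b) If $v(x)\ge\max\{e,\Lambda\sigma\}$, then*

$$\frac{v(x)^2}{2\sigma}\le f(\bar x)-P_\sigma(x)\le M\frac{v(x)^2}{\sigma}.$$

**Proof.** Consider a definable curve of triples $(x,\bar y,\sigma)$ along which $x\to\bar x$, $\bar y\in B$, $\sigma\downarrow0$ and $e$ is bounded. Near its end we can use $\sigma$ as the parameter. Denoting derivatives by dots, we have $\dot x=o(1/\sigma)$ and $\dot{\bar y}=o(1/\sigma)$.

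Put $y=\pi(\bar y+F(x)/\sigma)$. The function $v^2$ is continuously differentiable, and (1.2) gives

$$\tfrac12\nabla(v^2)(x)=F'(x)^{\rm T}\pi(F(x))=\sigma F'(x)^{\rm T}y+O(\sigma)=O(\sigma),$$

since $f'(x)+F'(x)^{\rm T}y$ is bounded. Thus the derivative of $v(x)^2$ along the curve is $o(1)$. As $v(\bar x)=0$, integration yields

$$v(x)^2=o(\sigma). \tag{2.7}$$

If (a) failed for all $U$ and $\bar\sigma$, curve selection would give such a curve with $v(x)^2>\sigma$. This proves (a).

Suppose that (b) fails for all choices of $U$ and the constants. Define

$$w=v(x)/\sigma,\qquad Q=\frac{f(\bar x)-P_\sigma(x)}{\sigma w^2}.$$

There is then a sequence of triples along which $x\to\bar x$, $e\le v(x)$, $w\to\infty$, $\bar y$ converges, and $Q$ has a limit in $[-\infty,1/2]\cup\{+\infty\}$. Apply curve selection to the set of tuples $(x,\bar y,\sigma,1/w,Q/(1+|Q|))$ with $e\le v(x)$ and $v(x)>0$. This gives a curve with the same limits.

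Along this curve $w\sim a\sigma^{-s}$ with $a>0$. We have $s>0$ because $w\to\infty$, and $s<1/2$ by (2.7). Also $\|y\|=w+O(1)$ by (1.2).

The function $\frac12\|\pi(z)\|^2$ has gradient $\pi(z)$, and $\langle\pi(z),z\rangle=\|\pi(z)\|^2$. Hence, along the curve,

$$\frac{d}{d\sigma}L_\sigma(x,\bar y)=\langle\nabla_xL_\sigma(x,\bar y),\dot x\rangle+\sigma\langle y,\dot{\bar y}\rangle+\langle y,\bar y\rangle-\tfrac12\|y\|^2=-\tfrac12w^2+O(w),$$

where we used $e\le\sigma w$. By (1.3) and (2.7), $L_\sigma(x,\bar y)\to f(\bar x)$. Integrating from $0$, we obtain

$$f(\bar x)-L_\sigma(x,\bar y)\sim\frac{\sigma w^2}{2(1-2s)}.$$

By (1.3), replacing $L_\sigma$ with $P_\sigma$ changes the left-hand side by $O(\sigma w)$. Therefore $Q\to1/(2-4s)\in(1/2,+\infty)$, a contradiction. ∎

Enlarging $\Lambda$ if necessary, we assume $\Lambda\ge1+32b/(1-\delta)$. We now show that the penalty parameter cannot stay constant for long while the multipliers are large.

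**Lemma 2.3** *Under (A), there is an integer $N$ such that no $N$ consecutive Aug-L iterations $j=k,\dots,k+N-1$ can have a common parameter $\sigma_j=\sigma\le\bar\sigma$ and all satisfy*

$$x^{j+1}\in U,\qquad v_{j+1}\ge\max\{\varepsilon_j,\Lambda\sigma\},\qquad\psi_{j+1}\le\delta\psi_j.$$

**Proof.** Consider $N$ such iterations. For $k+1\le j\le k+N$, (1.2) gives $v_j\le\psi_j\le2v_j$, so $v_j\le2\delta^{j-k-1}v_{k+1}$. For these $j$ and any $\bar y\in B$, (1.3) gives $|L_\sigma(x^j,\bar y)-P_\sigma(x^j)|\le2bv_j$. Summing the descent inequalities in (2.5), we get

$$P_\sigma(x^{k+N})-P_\sigma(x^{k+1})\le4b\sum_{j=k+1}^{k+N}v_j\le\frac{8b}{1-\delta}v_{k+1}\le\frac{v_{k+1}^2}{4\sigma}.$$

Applying Lemma 2.2(b) at $x^{k+1}$ and at $x^{k+N}$ now gives

$$\frac{v_{k+1}^2}{4\sigma}\le f(\bar x)-P_\sigma(x^{k+N})\le4M\delta^{2N-2}\frac{v_{k+1}^2}{\sigma}.$$

This is impossible once $16M\delta^{2N-2}<1$. ∎

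If $x^k\to\bar x$ and $\sigma_k\to0$, then Lemma 2.2(a) and (1.2) show that Aug-L iterations with large $k$ satisfy

$$\psi_{k+1}\le2\sqrt{\sigma_k},\qquad\rho_{k+1}\le\varepsilon_k+2\sqrt{\sigma_k}. \tag{2.8}$$

Call an unsuccessful iteration of Algorithm 2.1 *tight* if $\varepsilon_k\le r_k/4$, and *loose* otherwise. Since $\rho_{k+1}>r_k$, tight iterations with large $k$ satisfy

$$\psi_{k+1}>\tfrac34r_k,\qquad\sigma_k\ge r_k^2/8. \tag{2.9}$$

We can now prove the general upper bound.

**Theorem 2.1** *Assume (A), and let $x^k\to\bar x$ in a run of Algorithm 2.1. Then, for all large $k$,*

$$\min_{j\le k}\rho_j\le r_k/q\le e^{-c\sqrt k}.$$

*The right-hand side can be replaced by $e^{-ck}$ if $\{y^k\}$ is bounded, or if for some $K>0$*

$$f(x)+Kv(x)\ge f(\bar x)\quad\text{for all }x\text{ near }\bar x. \tag{2.10}$$

**Proof.** By Lemma 2.1 there are infinitely many successes. The most recent one gives the first inequality.

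Let *stage $i$* consist of the unsuccessful iterations between the $i$th success and the next. Within it, $r_k=r:=r_0q^i$ and $\sigma_k\le r/q$, and the loose iterations precede the tight ones. We may disregard finitely many stages, and so assume that $x^{k+1}\in U$, $\sigma_k\le\bar\sigma$, and (2.9) applies.

*Loose iterations.* Each loose iteration in stages $1,\dots,i$ has $\varepsilon_k>r_0q^i/4$ and multiplies the nonincreasing tolerance by $\theta$. These stages together therefore contain $O(i)$ loose iterations.

*Tight iterations with a reduction.* By (2.9), those in stage $i$ have $r^2/8\le\sigma_k\le r/q$. Their number is $O(\ln(1/r))=O(i)$.

*Tight iterations without a reduction.* Consider a block of consecutive iterations of this kind. In it, $\sigma_k$ is constant and $\psi_{k+1}\le\delta\psi_k$. Put $A=(\Lambda+b+1)/q$. The iterations with $\psi_{k+1}\ge Ar$ come first. By (1.2) they satisfy

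$$v_{k+1}\ge(\Lambda+1)r/q\ge\max\{\varepsilon_k,\Lambda\sigma_k\},$$

so Lemma 2.3 shows that there are fewer than $N$ of them. The remaining ones have $3r/4<\psi_{k+1}<Ar$, so there are at most $1+\ln(4A/3)/\ln(1/\delta)$ of them. The block length is thus bounded independently of $i$.

It follows that stage $i$ has $O(i)$ tight iterations. Hence the $i$th success occurs within $O(i^2)$ iterations, and $r_k/q\le e^{-c\sqrt k}$ for large $k$.

For the last assertion it suffices to show that $\sigma_k\ge cr$ at tight iterations. Each stage then has $O(1)$ tight iterations, and the $i$th success occurs within $O(i)$ iterations.

If $\{y^k\}$ is bounded, this follows from $3r/4<\psi_{k+1}\le(\|y^{k+1}\|+2b)\sigma_k$. Suppose instead that (2.10) holds, and that $\sigma_k\le r/(4\Lambda)$. Then $v_{k+1}\ge r/2\ge\max\{\varepsilon_k,\Lambda\sigma_k\}$, and Lemma 2.2(b) gives

$$Kv_{k+1}\ge f(\bar x)-f(x^{k+1})\ge v_{k+1}^2/\sigma_k.$$

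Thus $\sigma_k\ge r/(2K)$. ∎

Condition (2.10) holds whenever SOSC is satisfied by some multiplier in $\mathcal M(\bar x)$ [11]. In that case the best residual decreases at least linearly, even if the dual iterates are attracted to a critical multiplier.

We turn to the lower bound. Its proof compares the increases of $\sigma_k$ at successes with the decreases that (2.4) can supply.

**Lemma 2.4** *Assume (A), and let $x^k\to\bar x$ in a run of Algorithm 2.1 with the reset (2.6). Suppose that, for some $d>\nu$, all iterations with large $k$ are of Aug-L type and satisfy*

$$\sigma_k\le\rho_{k+1}^d. \tag{2.11}$$

*Then $\sigma_k\ge e^{-C\sqrt k}$ for all large $k$.*

**Proof.** Put $s_k=\ln(1/\sigma_k)$. Let $i_k$ be the number of successes before iteration $k$, so that $r_k=r_0q^{i_k}$. By Lemma 2.1, we can choose $k_0$ such that the hypotheses hold, $s_k\ge0$ and $r_k<1$ for $k\ge k_0$.

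An unsuccessful iteration increases $s_k$ by at most $\ln(1/\kappa)$. At a successful one, (2.6) and (2.11) give

$$s_k-s_{k+1}\ge(d-\nu)\ln(1/\rho_{k+1})\ge(d-\nu)\ln(1/r_k)>0. \tag{2.12}$$

Summing over iterations $k_0,\dots,k-1$, we obtain

$$(d-\nu)\sum_{i=i_{k_0}}^{i_k-1}\big(i\ln(1/q)-\ln r_0\big)\le s_{k_0}+k\ln(1/\kappa).$$

Hence $i_k=O(\sqrt k)$, that is, $r_k\ge e^{-C\sqrt k}$.

Since $\varepsilon_k=O(\theta^k)$, all unsuccessful iterations with large $k$ are tight. By (2.9) they give $\sigma_{k+1}/r_{k+1}^2\ge\kappa/8$. At a success the ratio $\sigma_k/r_k^2$ increases, by (2.12). This ratio is therefore bounded away from zero, and the assertion follows. ∎

**Theorem 2.2** *Assume (A), and suppose that some neighborhood of $\bar x$ contains no stationary point of (1.1). Then, for any parameter values and any run of Algorithm 2.1 with $x^k\to\bar x$,*

$$e^{-C\sqrt k}\le\rho_k\le e^{-c\sqrt k},\qquad\|x^k-\bar x\|\ge e^{-C\sqrt k}$$

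*for all large $k$. In particular, neither $\{\rho_k\}$ nor $\{x^k\}$ converges R-linearly.*

**Proof.** An sSQP iteration produces $y^{k+1}\in B$ with $\rho_{k+1}\le r_k$. Since $r_k\to0$ and $\mathcal M(\bar x)=\emptyset$, only finitely many such iterations occur. Thus $\varepsilon_k=O(\theta^k)$. After the first success we have $\sigma_k\le r_k/q$, so (2.8) and Theorem 2.1 give the upper bound. It follows that $\|y^k\|\to\infty$.

Take a closed ball $V$ around $\bar x$ that lies in the domain of analyticity and contains no stationary point. The function

$$t\mapsto\min\{\rho(x,y)\mid x\in V,\ \|y\|\le1/t\}$$

is positive and definable. Hence it is at least $t^p$ for some $p>0$ and all small $t>0$. Together with (1.2), this gives, for large $k$,

$$\rho_{k+1}^{-1/p}\le\|y^{k+1}\|\le2v_{k+1}/\sigma_k\le2\rho_{k+1}/\sigma_k.$$

So (2.11) holds with $d=1+1/(2p)$, and Lemma 2.4 yields $\sigma_k\ge e^{-C\sqrt k}$.

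The same chain of inequalities gives $\rho_{k+1}\ge v_{k+1}\ge\sigma_k$ for large $k$. Finally, $v_{k+1}\le C\|x^{k+1}-\bar x\|$, because $v$ is locally Lipschitz and vanishes at $\bar x$. ∎

Under (A), the assumption of Theorem 2.2 holds at every strict local minimizer without multipliers. Otherwise curve selection would give a curve of stationary points $x(t)\ne\bar x$ tending to $\bar x$. The active set is constant for small $t$, so stationarity gives $\frac d{dt}f(x(t))=0$. Then $f(x(t))=f(\bar x)$, contradicting strictness.

The next result shows that the slow rate is caused by the residual test.

**Theorem 2.3** *Assume (A) and $\mathcal M(\bar x)=\emptyset$. Then any run of the plain method with $x^k\to\bar x$ satisfies $\rho_k\le e^{-ck}$ for all large $k$.*

**Proof.** Lemma 2.1 gives $\sigma_k\to0$, and (2.8) gives $\rho_k\to0$. Hence $\|y^k\|\to\infty$, and (1.2) gives $v_{k+1}\ge\Lambda\sigma_k$ for large $k$.

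Apply Lemma 2.3 to iterations $j=k+1,\dots,k+N$. One of them must contain a reduction or satisfy $\varepsilon_j>v_{j+1}\ge\sigma_j$. Both parameter sequences are nonincreasing, so

$$\sigma_{k+N+1}\le\max\{\kappa\sigma_k,\theta\varepsilon_k\}.$$

Thus $\max\{\sigma_k,\varepsilon_k\}$ is multiplied by at most $\max\{\kappa,\theta\}<1$ in every $N+1$ iterations. The conclusion follows from (2.8). ∎

For convex problems, Theorems 2.1 and 2.2 cover all cases.

**Corollary 2.1** *Let $f$ and the components of $g$ be convex, let $h$ be affine, and let (A) hold at a solution $\bar x$. Suppose that $x^k\to\bar x$ in a run of Algorithm 2.1. If $\mathcal M(\bar x)\ne\emptyset$, then $\min_{j\le k}\rho_j$ tends to zero at least R-linearly. Otherwise $\rho_k=e^{-\Theta(\sqrt k)}$.*

**Proof.** If $y\in\mathcal M(\bar x)$, then $f(x)+\|y\|v(x)\ge L(x,y)\ge f(\bar x)$, so (2.10) holds. In a convex problem, a multiplier at one stationary point is a multiplier at every solution. Hence $\mathcal M(\bar x)=\emptyset$ implies that there are no stationary points. ∎

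In the following example, convergence of the iterates need not be assumed.

**Example 2.1** For an even integer $p\ge2$, consider

$$\text{minimize }x\quad\text{subject to }x^p\le0. \tag{2.13}$$

Let the matrices of Step 4 be bounded within each outer iteration. By [15, Proposition 2.1], an infinite inner loop with bounded matrices has iterates tending to infinity. This cannot happen here, since $L_\sigma(\cdot,\bar y)$ is coercive and does not increase. Also, $\rho$ is bounded away from zero when $\mu$ ranges over a bounded set. So every starting point generates a run, it has finitely many sSQP iterations, and $\sigma_k\to0$ by Lemma 2.1.

At Aug-L iterations, $x=x^{k+1}$ satisfies

$$\big|1+p(\bar\mu^k+x^p/\sigma_k)x^{p-1}\big|\le\varepsilon_k. \tag{2.14}$$

Hence $|x^{k+1}|^{2p-1}\le(1+\varepsilon_0)\sigma_k\to0$. This argument also applies to the plain method and to the reset (2.6). Thus, from every starting point, Algorithm 2.1 has $\rho_k=e^{-\Theta(\sqrt k)}$, while the plain method has $\rho_k\le e^{-ck}$ for large $k$.

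The implementation in [15] caps the reset value by a constant. The cap is inactive once $r_k$ is small, so the results above hold for that version too.

# 3 On the number of subproblems

Every Aug-L iteration multiplies the inner tolerance by $\theta$. The extra outer iterations in Theorem 2.2 therefore make all later ones more demanding. We show that this can change the total work from polynomial to superpolynomial.

Consider the convex problem

$$\text{minimize }x_1+\varphi(u)\quad\text{subject to }x_1^2\le0,\qquad u=(x_2,x_3),\quad\varphi(u)=x_2^4/x_3^3, \tag{3.1}$$

on the half-space $x_3>0$. Its solutions are the points with $x_1=x_2=0$, and it has no stationary points.

Only values of $u$ in the disk of radius $1/2$ around $(0,1)$ will be used. If a smooth convex objective on all of $\mathbb R^3$ is wanted, first multiply $\varphi$ by a cutoff that equals one near this disk and is compactly supported in $x_3>0$. Then add a large multiple of a smooth convex function that vanishes on the disk and has a positive definite Hessian outside it.

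We assume that, for some $\gamma_1,\gamma_2>0$, the matrices of Step 4 satisfy

$$\gamma_1I\preceq H\preceq\gamma_2I,\qquad H_{12}=H_{13}=0. \tag{3.2}$$

The true Hessian has the same block structure, and it is positive semidefinite and bounded for $u$ in the disk. Thus (3.2) covers a fixed multiple of the identity, the sequential shifts [15, (4.1)], and any bounded diagonal correction that gives uniform positive definiteness.

Let $k(\varepsilon)$ be the first index with $\rho_k\le\varepsilon$. Let $J(\varepsilon)$ be the number of executions of Step 1 needed to produce $x^{k(\varepsilon)}$.

**Theorem 3.1** *Consider problem (3.1) under (3.2), with arbitrary parameter values. Let $(x_2^0,x_3^0)$ be sufficiently close to $(0,1)$ with $x_2^0\ne0$, and let the other starting data be arbitrary. Then both Algorithm 2.1 and the plain method converge to a solution. For all small $\varepsilon>0$, Algorithm 2.1 satisfies*

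$$\exp\big(c\ln^2(1/\varepsilon)\big)\le J(\varepsilon)\le\exp\big(C\ln^2(1/\varepsilon)\big),$$

*whereas the plain method satisfies $J(\varepsilon)\le\varepsilon^{-C}$.*

**Proof.** The first three parts of the proof apply to both methods.

*Motion of $u$.* The function $\varphi$ is positively homogeneous of degree one, so $\varphi''(u)u=0$ and $\langle\varphi'(u),u\rangle=\varphi(u)$. If $x_2\ne0$, the equation $\varphi'(u)+\varphi''(u)z=0$ therefore has no solution $z$. Hence Step 1 leads to Step 4. By (2.1) and (3.2), Step 5 then changes $u$ by

$$\Delta=-\alpha\hat H^{-1}\varphi'(u),\qquad0<\alpha\le1,$$

where $\hat H$ is the lower $2\times2$ block of $H$.

On the disk of radius $1/2$ we have

$$c|x_2|^3\le\|\varphi'(u)\|\le C|x_2|^3,\qquad\|\varphi'(u)\|\ge c\varphi(u)^{3/4},\qquad\|\varphi''(u)\|\le Cx_2^2.$$

Choose a closed disk $D$ around $(0,1)$, of radius at most $1/4$, such that $\|\varphi'(u)\|\le\gamma_1|x_2|/2$ on $D$ and $\|\varphi''\|\le\gamma_1$ on the disk of twice the radius. For $u\in D$ with $x_2\neq0$, and any $\alpha\in(0,1]$, we get $\|\Delta\|\le|x_2|/2$ and

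$$\varphi(u)-\varphi(u+\Delta)\ge\frac{\gamma_1}{2\alpha}\|\Delta\|^2\ge\frac{\gamma_1}{2\gamma_2}\|\varphi'(u)\|\,\|\Delta\|.$$

As in the finite-length argument of [1], concavity of the fourth root gives

$$\|\Delta\|\le C\big(\varphi(u)^{1/4}-\varphi(u+\Delta)^{1/4}\big).$$

The total length of the steps is therefore at most $C\varphi(u^0)^{1/4}$. If $u^0$ is close enough to $(0,1)$, induction shows that all inner iterates have $u\in D$ and $x_2\ne0$. Their $u$-components converge.

Moreover, $\|\Delta\|\le|x_2|\min\{1/2,Cx_2^2\}$. Since $(1-t)^{-2}\le1+6t$ for $t\in[0,1/2]$, each step increases $x_2^{-2}$ by at most a constant. After a total of $J\ge1$ inner steps, we thus have

$$\|\varphi'(u)\|\ge cJ^{-3/2}. \tag{3.3}$$

*Length of an inner loop.* We have $\sigma_k\le\max\{\sigma_0,r_0\}$. The first components of the outer iterates satisfy (2.14) with $p=2$, so the outer iterates are bounded. Since

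$$L_\sigma(x,\bar\mu)=x_1+\varphi(u)+(\sigma\bar\mu+x_1^2)^2/(2\sigma)$$

does not increase within an outer iteration, the inner iterates are bounded as well, uniformly in $k$.

Put $S=1+1/\sigma_k$. At inner iterates of iteration $k$ we have $|L_\sigma|+\|\nabla_xL_\sigma\|\le CS$, so (2.2) gives $\|\xi\|\le CS$. The Hessian of $L_\sigma$ on the search segment is then bounded by $CS^3$. By (2.2), Step 5 accepts some $\alpha\ge cS^{-3}$.

Subtracting (2.1) from the formula for $\nabla_xL_\sigma$ gives $\|\nabla_xL_\sigma\|\le CS\|\xi\|$. Every inner step after the first starts with $\|\nabla_xL_\sigma\|>\varepsilon_k$, and so decreases $L_\sigma$ by at least $\beta\gamma\alpha\|\xi\|^2\ge cS^{-5}\varepsilon_k^2$. Hence iteration $k$ has at most

$$1+C(1+1/\sigma_k)^6\varepsilon_k^{-2} \tag{3.4}$$

inner steps.

*Total work.* By (3.4), and since $\rho$ never vanishes, the method generates a run. The primal iterates are bounded and there are no stationary points, so Lemma 2.1 gives $\sigma_k\to0$. Then (2.14) gives $x_1^k\to0$. All iterations are of Aug-L type, so $\|\varphi'(u^{k+1})\|\le\varepsilon_k=\varepsilon_0\theta^k$. Thus $\{x^k\}$ converges to a solution, at which (A) holds.

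For $k<k(\varepsilon)$, every earlier reset value exceeds $\varepsilon$, so $\sigma_k\ge\kappa^k\min\{\sigma_0,\varepsilon\}$. From (3.3) and (3.4) we conclude that

$$c\,\theta^{-2k(\varepsilon)/3}\le J(\varepsilon)\le e^{Ck(\varepsilon)}\varepsilon^{-C}. \tag{3.5}$$

*Conclusion.* Theorem 2.2 gives $k(\varepsilon)=\Theta(\ln^2(1/\varepsilon))$ for Algorithm 2.1. Theorem 2.3 gives $k(\varepsilon)=O(\ln(1/\varepsilon))$ for the plain method. Substituting these in (3.5) completes the proof. ∎

Theorem 3.1 concerns the tolerance rule as stated in [15], which has no floor on $\varepsilon_k$. A floor proportional to the target accuracy would prevent the amplification in (3.5), but it would leave the resets of $\sigma_k$ in place.

# 4 On the reset rule and the residual test

One might try to avoid the slowdown by resetting $\sigma$ to a higher power of the residual. The next result shows that this requires an exponent of at least $2$, and that the superlinear sSQP phase is lost for all such exponents. The problem in part (b) is the standard illustration of attraction to critical multipliers; see [14, Chapter 7] and [13].

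**Proposition 4.1** *Consider Algorithm 2.1 with the reset (2.6) and arbitrary parameter values.*

*(a) If $\nu<2$, choose an even $p$ with $2-1/p>\nu$. Every run on problem (2.13) satisfies $\rho_k\ge e^{-C\sqrt k}$ for all large $k$.*

*(b) If $\nu\ge2$, consider the problem of minimizing $x^2/2$ subject to $x^2/2=0$, for which SOSC holds with every multiplier $\lambda>-1$. If all iterations of a run, from some index on, consist of a single accepted sSQP step, then $|x^{k+1}|\ge c|x^k|>0$ for all large $k$. In particular, the run does not converge superlinearly.*

**Proof.** (a) By Example 2.1, $x^k\to0$, $\sigma_k\to0$, and all iterations are eventually of Aug-L type. Since $\bar\mu^k$ is bounded and $\varepsilon_k\to0$, (2.14) gives

$$\sigma_k\le2p|x^{k+1}|^{2p-1}\le2p\,\rho_{k+1}^{2-1/p}$$

for large $k$. As $\sigma_k\to0$, (2.11) eventually holds for any fixed $d\in(\nu,2-1/p)$. Lemma 2.4 and (2.11) give the assertion.

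(b) In such a run $\rho_k\to0$, and $x^k\ne0$ because $\rho_k>0$. For large $k$ we have $\lambda^k=\bar\lambda^k\in B$, and hence $\sigma_k=\rho_k^\nu\le\rho_k^2\le C(x^k)^2$. Eliminating $y$ from (2.1) gives

$$2\left(1+\frac{(1+\lambda^k)\sigma_k}{(x^k)^2}\right)x^{k+1}=x^k.$$

The coefficient of $x^{k+1}$ is bounded, which proves the claim. ∎

Both properties can be kept if the rule has memory. Put $\hat\sigma_k=\min_{j\le k}\sigma_j$, retain (2.3), and replace (2.4) by

$$\sigma_{k+1}=\begin{cases}\hat\sigma_k&\text{if }\psi_{k+1}\le\delta\psi_k,\\ \kappa\hat\sigma_k&\text{otherwise.}\end{cases} \tag{4.1}$$

The value $\sigma=\rho$ is still tried after every success. If the next iteration is unsuccessful, the earlier reductions are restored.

**Proposition 4.2** *Theorems 2.1 and 2.2 of [15] remain valid when (4.1) replaces (2.4). Under (A), every run of the modified algorithm with $x^k\to\bar x$ satisfies $\min_{j\le k}\rho_j\le e^{-ck}$ for all large $k$. In the setting of Theorem 3.1, it satisfies $J(\varepsilon)\le\varepsilon^{-C}$.*

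**Proof.** Rule (4.1) never increases $\sigma_k$. From the second of any consecutive unsuccessful iterations onward, $\sigma_k=\hat\sigma_k$, so (4.1) coincides with (2.4). These are the only properties of (2.4) needed in the proofs of [15, Theorem 2.1] and of Lemma 2.1. The proof of [15, Theorem 2.2] uses the update of $\sigma_k$ only at successful iterations, where it is unchanged.

Now repeat the count in the proof of Theorem 2.1 for stages $1,\dots,i$, setting aside the first iteration of each stage. There are $O(i)$ loose iterations, as before. Apart from finitely many, each remaining tight iteration with a reduction has

$$\hat\sigma_k=\sigma_k\ge(r_0q^i)^2/8$$

and multiplies $\hat\sigma_k$ by $\kappa$. Since $\hat\sigma_k$ is nonincreasing over the whole run, there are $O(i)$ such iterations in all these stages together. The other tight iterations form $O(i)$ blocks of bounded length. Hence the $i$th success occurs within $O(i)$ iterations, which gives the linear rate.

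The proof of (3.5) is unchanged, and now $k(\varepsilon)=O(\ln(1/\varepsilon))$. ∎

Finally, it is argued after [15, Theorem 2.1] that Algorithm 2.1 cannot be more prone to infeasible limits than the Aug-L method, because its tail is then an Aug-L run. However, the earlier sSQP steps determine where that tail starts.

**Example 4.1** Fix any parameter values and any $R>1$. Let $f:\mathbb R\to\mathbb R$ be smooth and even, with $f(x)=x^2/2$ for $|x|\ge1$. Let it have exactly three critical points: two global minimizers, and a local maximizer at $0$ with $f(0)>R^2/2$ and $f''(0)<0$. Take a smooth nondecreasing function $G$ with $G=-1$ on $(-\infty,R^2/2]$ and $G(f(0))=r_0$. Impose the single constraint $g(x)=G(f(x))\le0$.

For all $\sigma$ and $\bar\mu$, $L_\sigma(x,\bar\mu)$ is a strictly increasing function of $f(x)$, and $|\nabla_xL_\sigma(x,\bar\mu)|\ge|f'(x)|$. Consider a run of the plain method with $0<|x^0|\le R$. By (2.5), $f(x^k)\le f(x^0)<f(0)$ and $f'(x^k)\to0$. The run is therefore bounded, and all its accumulation points are global solutions.

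Now start Algorithm 2.1 with $1\le|x^0|\le R$ and any $\bar\mu^0\in B$. At $x^0$ we have $g=-1$, $g'=g''=0$ and $H=1$. The unique solution of (2.1) is

$$\xi=-x^0,\qquad y=\max\{0,\bar\mu^0-1/\sigma_0\}\in B.$$

Since $\rho(0,y)=r_0$, Step 2 accepts it. At $x=0$, both $f'$ and $g'$ vanish and the true Hessian is negative. Every direction produced by Step 1 or Step 4 is then zero, so the iterates stay at the infeasible point $0$.

Thus, among starting points in $[-R,R]$, the plain method fails only from $0$. Algorithm 2.1 converges to an infeasible point from all of them outside $(-1,1)$, although these are feasible. Rule (4.1) does not affect this example.

# 5 Concluding remarks

For analytic data and convergence to a feasible point, $e^{-c\sqrt k}$ is the exact order of the rate that can be guaranteed for the algorithm of [15]. It is attained by every such run whose limit has no stationary points nearby, a situation in which the underlying Aug-L method is R-linear. The difference can make the number of subproblems superpolynomial, and it is removed by storing one additional number.

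The results are asymptotic. Their constants depend on the safeguarding box, and for a large box the slow regime may begin only at high accuracy. For nonconvex problems, we have only the upper bound when $\bar x$ lies in the closure of the stationary set, (2.10) fails, and the dual iterates are unbounded.

# References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005), 531–547.

[2] R. Andreani, E.G. Birgin, J.M. Martínez, and M.L. Schuverdt. On augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. 18 (2007), 1286–1309.

[3] R. Andreani, J.M. Martínez, and B.F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. 20 (2010), 3533–3554.

[4] E.G. Birgin and J.M. Martínez. Complexity and performance of an augmented Lagrangian algorithm. Optim. Methods Softw. 35 (2020), 885–920.

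[5] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bull. Amer. Math. Soc. 15 (1986), 189–193.

[6] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84 (1996), 497–540.

[7] D. Fernández and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. 125 (2010), 47–73.

[8] D. Fernández and M. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM J. Optim. 22 (2012), 384–407.

[9] P.E. Gill, V. Kungurtsev, and D.P. Robinson. A stabilized SQP method: superlinear convergence. Math. Program. 163 (2017), 369–410.

[10] W.W. Hager. Stabilized sequential quadratic programming. Comput. Optim. Appl. 12 (1999), 253–273.

[11] S.-P. Han and O.L. Mangasarian. Exact penalty functions in nonlinear programming. Math. Program. 17 (1979), 251–269.

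[12] N.T.V. Hang and E. Sarabi. Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741, 2026.

[13] A.F. Izmailov and M.V. Solodov. On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. Math. Program. 117 (2009), 271–304.

[14] A.F. Izmailov and M.V. Solodov. Newton-Type Methods for Optimization and Variational Problems. Springer, 2014.

[15] A.F. Izmailov, M.V. Solodov, and E.I. Uskov. Combining stabilized SQP with the augmented Lagrangian algorithm. Comput. Optim. Appl. 62 (2015), 405–429.

[16] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. 25 (2000), 1–22.

[17] S.J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11 (1998), 253–275.

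[18] Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.
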